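# Joint 3-valued Signatures of SETAFs and Support-Free ADFs: Characterisation and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressiveness of frameworks with collective attacks (SETAFs) and of support-free abstract dialectical frameworks (SFADFs) has been studied for one semantics at a time. We determine which labelling sets a single finite framework can produce under several semantics at once. For both formalisms we characterise the joint signature of every non-empty combination of conflict-free, naive, stage, admissible, complete, grounded, preferred, semi-stable and stable semantics. We also classify the complexity of recognising these signatures when the labellings are listed explicitly. Depending on the combination, the problem is in $\mathsf P$, $\mathsf{NP}$-complete, $\mathsf{coNP}$-complete or $\Sigma_2^{\mathsf P}$-complete. Along the way we show that the necessary conditions for admissible realizability given by Dvořák, Keshavarzi Zafarghandi and Woltran are sufficient.

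## 1 Introduction

In the argumentation frameworks of Dung [3], every attack originates from a single argument. SETAFs [10] let a set of arguments attack jointly. Abstract dialectical frameworks [2] equip each argument with a propositional acceptance condition, and they are called support-free if all their links are attacking. Such formalisms are compared through their *signatures* [4], which collect the outcomes that a semantics can produce.

Dvořák, Keshavarzi Zafarghandi and Woltran [7] characterised the 3-valued signatures of SETAFs for conflict-free, grounded, preferred and stable semantics. For admissible semantics they gave necessary conditions and left their sufficiency open. They also identified, for each semantics they considered, the outcomes of SFADFs that no SETAF produces.

We extend these results from single semantics to arbitrary combinations of nine semantics. The question is whether prescribed labelling sets, one for each semantics in a set $T$, come from the *same* framework. The individual signatures do not answer it. For example, defending the prescribed admissible labellings can force further sets to be conflict-free. Excluding an unwanted complete labelling can require a choice of which argument to defend. Together, these two effects make joint realizability hard although each single signature is recognisable in polynomial time.

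The closest work besides [7] is that of Dunne, Spanring, Linsbichler and Woltran [5], who introduced signatures for pairs of extension-based semantics in Dung frameworks. Our joint signatures follow their idea. Extension-based signatures of SETAFs are characterised in [6]. Labellings differ from extensions in that they fix the argument set and prescribe which arguments are rejected. Linsbichler, Pührer and Strass [9] reduce 3-valued realizability under one semantics to a search for a function on all two-valued interpretations. Pührer [11] treats general ADFs, and Baumann and Heine [1] treat conflict-free labellings of Dung frameworks.

Our results, all for finite frameworks, are the following.

- We characterise the joint signature of SFADFs for each of the 511 non-empty combinations of the nine semantics, and construct a realizing framework (Theorem 5).
- We show that the criterion of [7] separating SETAFs from SFADFs remains exact for all these combinations (Theorem 8). This gives the joint signatures of SETAFs. We also settle the question of [7] on admissible semantics (Corollary 9).
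- We determine the complexity of realizability for every combination and both formalisms, with labellings listed explicitly (Theorem 10). There are 267 polynomial, 64 $\mathsf{NP}$-complete, 132 $\mathsf{coNP}$-complete and 48 $\Sigma_2^{\mathsf P}$-complete combinations.

The hardness proofs are given in the appendix.

## 2 Background

Throughout, $A$ is a finite non-empty set of arguments and $\overline S=A\setminus S$.

**Definition 1.** A *SETAF* is a pair $(A,R)$ with $R\subseteq(2^A\setminus\{\emptyset\})\times A$. An *SFADF* assigns to each $a\in A$ a propositional formula $\varphi_a$ over $A$ that is antitone: making more arguments true never turns $\varphi_a$ from false to true.

For a SETAF, let $N(S)$ be the set of all $a$ with $(B,a)\in R$ for some $B\subseteq S$. For an SFADF, let $N(S)$ be the set of all $a$ such that $\varphi_a$ is false when exactly the arguments in $S$ are true. In both cases $N:2^A\to2^A$ is monotone. Conversely, a monotone map $N$ comes from the SFADF with
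$$\varphi_a=\bigwedge_{S:\,a\in N(S)}\ \bigvee_{b\in S}\neg b,$$
and it comes from a SETAF exactly if $N(\emptyset)=\emptyset$. We therefore call any monotone map $N$ a *framework*.

A *labelling* is a pair $\lambda=(I_\lambda,O_\lambda)$ of disjoint subsets of $A$, its *in-set* and *out-set*. Its *range* is $I_\lambda\cup O_\lambda$, and it is *total* if its range is $A$. On pairs of sets, $\le$ and $\sqcup$ denote componentwise inclusion and union, and $\varepsilon=(\emptyset,\emptyset)$. Labellings $\lambda,\mu$ are *compatible* if $\lambda\sqcup\mu$ is a labelling. A framework $N$ determines the monotone maps
$$D(O)=\overline{N(\overline O)},\qquad \Gamma(I,O)=(D(O),N(I)).$$
A set $S$ is *conflict-free* if $S\cap N(S)=\emptyset$.

**Definition 2.** In a framework $N$, a labelling $\lambda=(I,O)$ is

- *conflict-free* ($\mathit{cf}$) if $I$ is conflict-free and $O\subseteq N(I)$;
- *naive* ($\mathit{nai}$), respectively *stage* ($\mathit{stg}$), if it is conflict-free and has a $\subseteq$-maximal in-set, respectively range, among the conflict-free labellings;
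- *admissible* ($\mathit{adm}$) if $\lambda\le\Gamma(\lambda)$, and *complete* ($\mathit{com}$) if $\lambda=\Gamma(\lambda)$;
- *grounded* ($\mathit{grd}$) if it is the $\le$-least complete labelling;
- *preferred* ($\mathit{prf}$) if it is a $\le$-maximal admissible labelling;
- *semi-stable* ($\mathit{sem}$) if it is complete and has a $\subseteq$-maximal range among the complete labellings;
- *stable* ($\mathit{stb}$) if it is total and conflict-free.

We write $\sigma(N)$ for the set of $\sigma$-labellings, $\mathcal S$ for the set of these nine semantics, and $\mathcal S_0=\{\mathit{cf},\mathit{nai},\mathit{stg}\}$.

These are the usual labelling semantics of SETAFs, cf. [7, 8]. For an SFADF, antitonicity makes $\Gamma$ the characteristic operator of the ADF, and stable models coincide with two-valued models [7, Proposition 1]. So Definition 2 agrees with the ADF semantics used in [7]. For naive, stage and semi-stable semantics we use Definition 2 in both formalisms.

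The following facts are standard, cf. [3, 8, 10].

**Lemma 1.** *Let $N$ be a framework and let $\lambda,\mu$ be admissible.*

1. *$\lambda$ is conflict-free, and every pair $\rho$ with $\lambda\le\rho\le\Gamma(\lambda)$ is an admissible labelling. Iterating $\Gamma$ from $\lambda$ reaches the least complete labelling above $\lambda$.*
2. *If $I_\lambda\cap O_\mu=\emptyset$, then $\lambda\sqcup\mu$ is an admissible labelling. In particular, distinct preferred labellings are incompatible.*
3. *The preferred, semi-stable and stable labellings are the $\le$-maximal, range-maximal and total members of $\mathit{adm}(N)$, and also those of $\mathit{com}(N)$. All of them are preferred.*
4. *The naive labellings are the pairs $(I,O)$ with $I$ maximal conflict-free and $O\subseteq N(I)$. The stage labellings are the range-maximal ones among them, and satisfy $O=N(I)$.*

*Proof.* (1) From $I_\lambda\subseteq\overline{O_\lambda}$ we get $N(I_\lambda)\cap D(O_\lambda)=\emptyset$. So $\lambda$ is conflict-free and $\Gamma(\lambda)$ is a labelling. Moreover $\rho\le\Gamma(\lambda)\le\Gamma(\rho)$. The last claim follows from monotonicity and finiteness.

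(2) We have $O_\lambda\subseteq N(I_\lambda)\subseteq N(\overline{O_\mu})$, and the last set misses $I_\mu$. So the union is a labelling, and it is admissible by monotonicity.

(3) This follows from (1), since a total conflict-free labelling is complete.

(4) If $I\subsetneq I'$ are conflict-free, then $I'\setminus I$ misses $N(I)$. Hence $I\cup N(I)\subsetneq I'\cup N(I')$. ∎

## 3 Building Frameworks from Bounds

Prescribed labellings give lower and upper bounds on $N$. The next construction uses the lower bound on sets that must be conflict-free and the upper bound on all other sets. It builds on the use of self-attacking sets in the canonical SETAFs of [6, 7].

**Definition 3.** Let $\ell,u:2^A\to2^A$ be monotone with $\ell(S)\subseteq u(S)$ for all $S$. A set $S$ is *safe* if $S\cap u(S)=\emptyset$. The map $N_{\ell,u}$ sends $S$ to $\ell(S)$ if $S$ is safe, and to $u(S)$ otherwise.

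**Lemma 2.** *The map $N=N_{\ell,u}$ is a framework whose conflict-free sets are the safe sets. A labelling $(I,O)$ is admissible in $N$ iff $O\subseteq\ell(I)$ and $I\cap u(\overline O)=\emptyset$. In that case $N(\overline O)=u(\overline O)$.*

*Proof.* Subsets of safe sets are safe, so $N$ is monotone. The claim on conflict-free sets is immediate.

Let $(I,O)$ be admissible. Then $I$ is safe, so $O\subseteq\ell(I)$. If $\overline O$ is safe, then
$$u(\overline O)\subseteq O\subseteq\ell(I)\subseteq\ell(\overline O)\subseteq u(\overline O).$$
Thus $N(\overline O)=u(\overline O)$ whether or not $\overline O$ is safe, and this set misses $I$. The converse holds because $N$ lies between $\ell$ and $u$. ∎

We first describe the two single signatures that are needed for the polynomial cases of Section 6.

**Proposition 3.** *A set $L$ of labellings equals $\mathit{adm}(N)$ for some framework $N$ iff the following hold.*

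- (A1) *$\varepsilon\in L$.*
- (A2) *If $\lambda,\mu\in L$ and $I_\lambda\cap O_\mu=\emptyset$, then $\lambda\sqcup\mu\in L$.*
- (A3) *If $\lambda,\mu\in L$, $I_\lambda\subseteq I\subseteq I_\mu$ and $O_\mu\subseteq O\subseteq O_\lambda$, then $(I,O)\in L$.*

*Proof.* Let $L=\mathit{adm}(N)$. Condition (A1) is clear and (A2) is Lemma 1(2). In (A3), the set $I$ is conflict-free, $O\subseteq N(I_\lambda)\subseteq N(I)$ and $I\subseteq D(O_\mu)\subseteq D(O)$. So $(I,O)$ is an admissible labelling.

Conversely, assume the conditions and put
$$\ell(S)=\bigcup\{O_\lambda:\lambda\in L,\ I_\lambda\subseteq S\},\qquad u(S)=A\setminus\bigcup\{I_\mu:\mu\in L,\ O_\mu\cap S=\emptyset\}.\tag{1}$$
By (A2), $\ell(S)\subseteq u(S)$. By Lemma 2, every member of $L$ is admissible in $N=N_{\ell,u}$.

Let $(I,O)$ be admissible in $N$. The members of $L$ with in-set contained in $I$ lie below the labelling $(I,N(I))$. By (A1) and (A2), their union $\lambda$ belongs to $L$. Likewise, the members with out-set contained in $O$ lie below the labelling $(D(O),O)$, and their union $\mu$ belongs to $L$. Lemma 2 gives $O\subseteq O_\lambda$ and $I\subseteq I_\mu$. So $(I,O)\in L$ by (A3). ∎

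**Proposition 4.** *A set $L$ of labellings equals $\mathit{com}(N)$ for some framework $N$ iff the following hold.*

- (C1) *For $\lambda,\mu\in L$, we have $I_\lambda\subseteq I_\mu$ iff $O_\lambda\subseteq O_\mu$, and $I_\lambda\cap O_\mu=\emptyset$ implies that $\lambda,\mu$ are compatible.*
- (C2) *Every set of pairwise compatible members, including the empty set, has a least upper bound in $(L,\le)$.*

*Proof.* Necessity follows from the monotonicity of $N$ and $D$ and from Lemma 1(1,2).

For sufficiency, call $S$ *small* if $S\subseteq I_\mu$ for some $\mu\in L$. The members of $L$ with in-set contained in $S$ then lie below $\mu$, so they have a least upper bound $c(S)$. Put $N(S)=O_{c(S)}$ for small $S$, and $N(S)=u(S)$ otherwise, with $u$ as in (1).

Suppose $S$ is small and misses $O_\rho$, where $\rho\in L$. By (C1), $\rho$ is compatible with all members whose in-set is contained in $S$. By (C2), it is compatible with $c(S)$. Hence $O_{c(S)}\subseteq u(S)$, and $N$ is monotone.

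Let $\lambda\in L$. Condition (C1) gives $N(I_\lambda)=O_\lambda$ and $u(\overline{O_\lambda})=\overline{I_\lambda}$. So $\lambda$ is complete if $\overline{O_\lambda}$ is not small. If $\overline{O_\lambda}\subseteq I_\mu$ with $\mu\in L$, then $O_\mu\subseteq O_\lambda$ and hence $I_\mu\subseteq I_\lambda$. Then $\lambda$ is total, and again complete.

Finally, let $(I,O)$ be complete in $N$. If $\overline O$ is small, so is $I$. Otherwise $I=\bigcup\{I_\lambda:\lambda\in L,\ O_\lambda\subseteq O\}$. These $\lambda$ lie below $(I,O)$, so $I$ is small by (C2). Thus $O=O_{c(I)}$ and $I=D(O)=I_{c(I)}$, so $(I,O)\in L$. ∎

## 4 Joint 3-valued Signatures

**Definition 4.** Let $\emptyset\ne T\subseteq\mathcal S$. A *$T$-profile* is a family $\mathbf L=(L_\sigma)_{\sigma\in T}$ of sets of labellings over a common argument set $A$. A framework $N$ on $A$ *realizes* $\mathbf L$ if $\sigma(N)=L_\sigma$ for all $\sigma\in T$. The *joint signatures* $\Sigma^T_{\mathrm{SFADF}}$ and $\Sigma^T_{\mathrm{SETAF}}$ consist of the profiles realized by SFADFs and by SETAFs.

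A profile reveals some values of every framework realizing it. We record these in a *table*, which is a set $\tau$ of pairs $(X,Y)$ of subsets of $A$. A framework *extends* $\tau$ if $N(X)=Y$ for every entry. The table is *monotone* if $X\subseteq X'$ implies $Y\subseteq Y'$ for all entries $(X,Y),(X',Y')$. For a monotone table put
$$\ell_\tau(S)=\bigcup\{Y:(X,Y)\in\tau,\ X\subseteq S\},\qquad u_\tau(S)=\bigcap\{Y:(X,Y)\in\tau,\ S\subseteq X\},$$
where the empty intersection is $A$. These maps meet the requirements of Definition 3, and $\ell_\tau(X)=u_\tau(X)=Y$ for each entry. So $N_\tau:=N_{\ell_\tau,u_\tau}$ extends $\tau$. Every framework extending $\tau$ lies between $\ell_\tau$ and $u_\tau$.

**Definition 5.** Let $\mathbf L$ be a $T$-profile. A labelling is *listed* if it belongs to some $L_\sigma$, and its in-set is then a *listed in-set*.

- For a listed in-set $I$, let $I^+=\bigcup\{O:(I,O)\text{ is listed}\}$.
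- Let $\mathcal P$ consist of the members of the sets $L_\sigma$ with $\sigma\in T\setminus\mathcal S_0$, together with those labellings $(I,I^+)$ that are total.
- For the out-set $O$ of a member of $\mathcal P$, let $O^\sharp=\bigcup\{I:(I,O)\in\mathcal P\}$.
- Let $\mathcal Q=\{(I,O)\in\mathcal P: I^+=O,\ O^\sharp=I\}$.

The table $\tau_{\mathbf L}$ consists of all *in-entries* $(I,I^+)$ and all *out-entries* $(\overline O,\overline{O^\sharp})$.

By these definitions, every framework $N$ extending $\tau_{\mathbf L}$ satisfies
$$\mathcal P\subseteq\mathit{adm}(N),\qquad \mathcal Q=\mathcal P\cap\mathit{com}(N).\tag{2}$$

When the complete labellings are prescribed but the admissible ones are not, we must also say how $\Gamma$ reaches the complete labellings.

**Definition 6.** A *derivation* from $\rho_0$ is a sequence $\rho_0<\dots<\rho_m$ of labellings $\rho_i=(I_i,O_i)$ with $m\ge0$ and $\rho_m\in\mathcal Q$. Its in-entries are $(I_i,O_{i+1})$ and its out-entries are $(\overline{O_i},\overline{I_{i+1}})$, for $i<m$.

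Call $T$ *branching* if $\mathit{com}\in T$ and $\mathit{adm}\notin T$. For branching $T$, a *completion* of $\mathbf L$ is obtained from $\tau_{\mathbf L}$ by adding the entries of one derivation from $\varepsilon$, and of one derivation from $\lambda\sqcup\mu$ for each compatible pair $\lambda,\mu\in\mathcal Q$. For all other $T$, the only completion is $\tau_{\mathbf L}$.

The entries of a derivation express that $\Gamma(\rho_i)=\rho_{i+1}$. A derivation has at most $|A|$ steps, so completions have polynomial size.

For a monotone completion $\tau$, define a set of labellings and a monotone operator on pairs of sets by
$$\mathcal C=\{(I,O): I\cap u_\tau(I)=\emptyset,\ O\subseteq\ell_\tau(I)\},\qquad G(I,O)=\bigl(A\setminus\ell_\tau(\overline O),\ u_\tau(I)\bigr).$$
Lemma 2 gives $\mathcal C=\mathit{cf}(N_\tau)$. Every listed labelling belongs to $\mathcal C$, and $G$ fixes every member of $\mathcal Q$. Define sets $L^*_\sigma$ as follows.

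| $\sigma$ | $L^*_\sigma$ |
|---|---|
| $\mathit{cf}$, $\mathit{adm}$, $\mathit{com}$ | $\mathcal C$, $\mathcal P$, $\mathcal Q$, respectively |
| $\mathit{nai}$, $\mathit{stg}$ | the members of $\mathcal C$ with maximal in-set, respectively maximal range |
| $\mathit{prf}$, $\mathit{sem}$, $\mathit{stb}$ | the $\le$-maximal, range-maximal, respectively total members of $\mathcal P$ |
| $\mathit{grd}$ | $\{g\}$ if $\mathcal Q$ has a least member $g$, and $\emptyset$ otherwise |

**Theorem 5.** *Let $\emptyset\neq T\subseteq\mathcal S$. A $T$-profile $\mathbf L$ belongs to $\Sigma^T_{\mathrm{SFADF}}$ iff it has a monotone completion $\tau$ satisfying the following conditions.*

- (J1) *For each $\sigma\in T$ we have $L_\sigma=L^*_\sigma$, and this set is non-empty unless $\sigma=\mathit{stb}$.*
- (J2) *If $\mathit{adm}\in T$, then $\mathcal P$ contains $\varepsilon$ and the union of any two compatible members. It also contains each $(I,O)$ such that $I\subseteq I_\mu$ and $O_\mu\subseteq O\subseteq\ell_\tau(I)$ for some $\mu\in\mathcal P$.*
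- (J3) *If $\mathit{adm}\notin T$, then $\mathcal P=\mathcal Q$.*
- (J4) *If $\mathit{adm},\mathit{com}\notin T$, then compatible members of $\mathcal Q$ are $\le$-comparable. If in addition $\mathit{grd}\in T$, then the least fixed point of $G$ belongs to $\mathcal Q$.*

For non-branching $T$, the conditions involve no choice. For branching $T$ disjoint from $\mathcal S_0$, Proposition 4 offers a description without choice. For the remaining $T$, Theorem 10 shows that no conditions checkable in $\mathsf{coNP}$ can describe the signature unless $\mathsf{NP}=\mathsf{coNP}$.

**Example 1.** Let $A=\{a,b,x,y\}$ and $L=\{(\{a,x\},\{y\}),\ (\{b,y\},\{x\})\}$. By Theorem 5, $L$ is realizable under preferred semantics and also under stage semantics. Now prescribe $L$ for both. The out-entries are $(\{a,b,x\},\{b,y\})$ and $(\{a,b,y\},\{a,x\})$, so $u_\tau(\{a,b\})=\emptyset$ and $(\{a,b\},\emptyset)\in\mathcal C$. No range in $L$ contains $\{a,b\}$. Hence (J1) fails for stage semantics, and the joint profile is not realizable.

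The proof of Theorem 5 uses two lemmas. The first locates all defence in $N_\tau$.

**Lemma 6.** *Let $\tau$ be a monotone table consisting of $\tau_{\mathbf L}$ and the entries of some derivations. Let $\mathcal R$ consist of $\mathcal P$ and the labellings in these derivations. Then, in $N_\tau$, every admissible labelling $(I,O)$ satisfies*
$$D(O)=\bigcup\{D(O_\rho):\rho\in\mathcal R,\ O_\rho\subseteq O\}.$$

*Proof.* The inclusion $\supseteq$ is monotonicity. By Lemma 2, $D(O)$ is the union of the sets $\overline Y=D(\overline X)$ over all entries $(X,Y)$ with $\overline O\subseteq X$. It suffices to show that each such $\overline X$ is the out-set of a member of $\mathcal R$. This is clear for out-entries.

For an in-entry we have $X\cap Y=\emptyset$ and $O\subseteq N_\tau(I)\subseteq N_\tau(X)=Y$. So $(X,Y)=(\overline O,O)$ is a total labelling. If this entry comes from $\tau_{\mathbf L}$, it belongs to $\mathcal P$ by definition. If it comes from a derivation, it lies below the last labelling of that derivation, and so equals it. ∎

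The second lemma shows that the grounded labelling requires no choice.

**Lemma 7.** *Suppose that $\tau=\tau_{\mathbf L}$ is monotone, $\mathcal P=\mathcal Q$, and the least fixed point $g$ of $G$ belongs to $\mathcal Q$. Then iterating $G$ from $\varepsilon$ gives a derivation, and adding its entries to $\tau$ gives a monotone table $\tau'$. The frameworks $N_\tau$ and $N_{\tau'}$ have the same conflict-free sets. They agree on all maximal conflict-free sets and all listed in-sets.*

*Proof.* Write $\ell,u$ for the bounds of $\tau$. The iterates $(I_i,O_i)$ increase to $g$, so they form a derivation. Its entries are $(I_i,u(I_i))$ and $(\overline{O_i},\ell(\overline{O_i}))$.

Each new value lies between the old bounds, so monotonicity holds between old and new entries. It holds between new entries of the same kind because $\ell$ and $u$ are monotone. For entries of different kinds, we always have
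$$u(I_i)\subseteq O_g\subseteq\overline{I_g}\subseteq\ell(\overline{O_j}),$$
and $\overline{O_j}\subseteq I_i$ implies $\ell(\overline{O_j})\subseteq u(I_i)$. Thus $\tau'$ is monotone. Its bounds $\ell',u'$ satisfy
$$\ell(S)\subseteq\ell'(S)\subseteq\ell(S)\cup O_g,\qquad u(S)\setminus I_g\subseteq u'(S)\subseteq u(S).\tag{3}$$

In particular, sets safe for $\tau$ are safe for $\tau'$. Subsets of listed in-sets are safe for both. Let $S$ be safe for $\tau'$ and contained in no listed in-set. Only out-entries contribute to $u(S)$, so
$$\overline{u(S)}=\bigcup\{I_\lambda:\lambda\in\mathcal Q,\ O_\lambda\cap S=\emptyset\}.$$
By (3), these sets $I_\lambda$ cover the non-empty set $S\setminus I_g$. Each such $\lambda$ is fixed by $G$, so $I_g\subseteq I_\lambda$. Hence these $I_\lambda$ cover $S\cup I_g$, and the corresponding $O_\lambda$ miss $S\cup I_g$. It follows that $S\cup I_g$ is safe for $\tau$.

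So the safe sets coincide, and each maximal one is a listed in-set or contains $I_g$. On a listed in-set $I$, both frameworks take the value $I^+$. If $I_g\subseteq S$, then $O_g\subseteq\ell(S)$, and (3) gives $\ell'(S)=\ell(S)$. ∎

*Proof of Theorem 5.* **Necessity.** Let $N$ realize $\mathbf L$. Every listed labelling $(I,O)$ is conflict-free, and $(I,N(I))$ is listed under the same semantics. So $I^+=N(I)$, and all members of $\mathcal P$ are admissible.

If $(I,O)\in\mathcal P$, then $(D(O),O)\in\mathcal P$. For $\mathit{adm}\in T$ this follows from Lemma 1(1), and otherwise $(I,O)$ is itself complete. So $O^\sharp=D(O)$, and $N$ extends $\tau_{\mathbf L}$. For branching $T$, choose the derivations by iterating $\Gamma$, using Lemma 1(1,2) and (2). Then $N$ extends the resulting completion $\tau$, which is therefore monotone.

Since $N$ lies between $\ell_\tau$ and $u_\tau$, we have $\mathcal C\subseteq\mathit{cf}(N)$. Thus
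$$L_\sigma\subseteq\mathcal C\subseteq\mathit{cf}(N)\quad(\sigma\in T\cap\mathcal S_0),\qquad L_\sigma\subseteq\mathcal P\subseteq\mathit{adm}(N)\quad(\sigma\in T\setminus\mathcal S_0).$$
A subset of a finite preordered set that contains all maximal elements has the same maximal elements. Together with (2) and Lemma 1(3), this gives (J1).

If $\mathit{adm}\in T$, then $\mathcal P=\mathit{adm}(N)$, which contains $\varepsilon$ and is closed under compatible unions. A pair $(I,O)$ as in (J2) has $I$ conflict-free, $O\subseteq N(I)$ and $I\subseteq D(O_\mu)\subseteq D(O)$. So it is admissible. If $\mathit{adm}\notin T$, all members of $\mathcal P$ are complete, which gives (J3).

In the situation of (J4), every member of $\mathcal Q$ is preferred or grounded. So compatible members are comparable. If $\mathit{grd}\in T$, the grounded labelling $g$ lies in $\mathcal Q$ and is fixed by $G$. Since $\Gamma\le G$ pointwise, the least fixed point of $G$ is also above $g$. Hence it equals $g$.

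**Sufficiency.** If $\mathit{grd}\in T$ and $\mathit{adm},\mathit{com}\notin T$, let $\tau'$ be the table of Lemma 7. Otherwise let $\tau'=\tau$. We show that $N=N_{\tau'}$ realizes $\mathbf L$.

By (J1), $N_\tau$ gives the prescribed labellings for all $\sigma\in T\cap\mathcal S_0$. By Lemmas 7 and 1(4), so does $N$. For $\sigma=\mathit{cf}$ this uses the fact that (J1) makes every safe set a listed in-set. For the other semantics we distinguish two cases.

*Case 1: $\mathit{adm}\in T$.* Let $(I,O)$ be admissible in $N$. The members of $\mathcal P$ with out-set contained in $O$ lie below the labelling $(D(O),O)$. By (J2), their union $\mu$ belongs to $\mathcal P$. For each such member $\rho$ we have $D(O_\rho)=O_\rho^\sharp\subseteq I_\mu$. So Lemma 6 gives $I\subseteq D(O)\subseteq I_\mu$. Also $O_\mu\subseteq O\subseteq\ell_\tau(I)$, and therefore $(I,O)\in\mathcal P$ by (J2). With (2) we obtain $\mathit{adm}(N)=\mathcal P$ and $\mathit{com}(N)=\mathcal Q$. Condition (J1) finishes this case.

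*Case 2: $\mathit{adm}\notin T$.* Here $\mathcal P=\mathcal Q\subseteq\mathit{com}(N)$. Let $\kappa=(I,O)$ be complete in $N$, and let $\mathcal Q_\kappa$ be the set of members of $\mathcal Q$ below $\kappa$. Every $\rho\in\mathcal Q$ with $O_\rho\subseteq O$ belongs to $\mathcal Q_\kappa$, because $I_\rho=D(O_\rho)\subseteq D(O)=I$.

Suppose a derivation used in $\tau'$ contains a labelling whose out-set is contained in $O$. Then it starts at $\varepsilon$ or at the union of two members of $\mathcal Q_\kappa$. Since $\Gamma$ is monotone and fixes $\kappa$, the derivation ends in $\mathcal Q_\kappa$. Lemma 6 therefore gives
$$I=\bigcup\{I_\nu:\nu\in\mathcal Q_\kappa\}.$$

Any two members of $\mathcal Q_\kappa$ are compatible and have an upper bound in $\mathcal Q_\kappa$. For branching $T$, the derivation from their union provides it, and otherwise (J4) does. So if $\mathcal Q_\kappa\neq\emptyset$, it has a greatest member $\nu$. Then $I=I_\nu$ and $O=N(I)=O_\nu$, so $\kappa\in\mathcal Q$.

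If $T$ contains $\mathit{com}$ or $\mathit{grd}$, the derivation from $\varepsilon$ ensures $\mathcal Q_\kappa\ne\emptyset$. Then $\mathit{com}(N)=\mathcal Q$, and (J1) finishes the proof.

Otherwise only preferred, semi-stable and stable semantics remain to be checked. The only possible complete labelling outside $\mathcal Q$ is $(\emptyset,N(\emptyset))$. It lies below all members of $\mathcal Q$, so it does not affect these three semantics if $\mathcal Q\neq\emptyset$. If $\mathcal Q=\emptyset$, then $\mathit{prf},\mathit{sem}\notin T$ by (J1). Moreover $N$ has no stable labelling, since $N(\emptyset)=A$ would require the in-entry $(\emptyset,A)$, which would belong to $\mathcal P$. ∎

## 5 Separating SETAFs from Support-Free ADFs

The next theorem extends the criterion of [7, Theorem 11] to profiles. Together with Theorem 5, it characterises $\Sigma^T_{\mathrm{SETAF}}$.

**Theorem 8.** *Let $\emptyset\neq T\subseteq\mathcal S$. A profile in $\Sigma^T_{\mathrm{SFADF}}$ belongs to $\Sigma^T_{\mathrm{SETAF}}$ iff it lists no labelling $(\emptyset,O)$ with $O\neq\emptyset$.*

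*Proof.* Such a labelling is not conflict-free when $N(\emptyset)=\emptyset$, so the condition is necessary.

Conversely, let $N$ realize a profile satisfying the condition, and suppose $Z=N(\emptyset)\neq\emptyset$. The labelling $\zeta=(\emptyset,Z)$ is admissible but not listed, so $\mathit{cf},\mathit{adm}\notin T$. Also $Z\neq A$, since otherwise every semantics would select $\zeta$. Define a SETAF by
$$N'(\emptyset)=\emptyset,\qquad N'(S)=N(S\setminus Z)\quad\text{for }S\neq\emptyset.$$
Sets meeting $Z$ are conflict-free in neither framework, and $N,N'$ agree on non-empty sets disjoint from $Z$. So they have the same conflict-free sets.

If $I\neq\emptyset$ is conflict-free and $O=N(I)$, then $\overline O$ is non-empty and disjoint from $Z$. Hence $(I,O)$ is complete in both frameworks or in neither. Further, $\zeta$ is complete in $N$ iff $N(\overline Z)=A$, which holds iff $\varepsilon$ is complete in $N'$.

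Consider the complete labellings, and the labellings $(I,N(I))$ with $I$ maximal conflict-free. Passing to $N'$ changes each of these two collections only by replacing $\zeta$, if present, with $\varepsilon$. Neither $\zeta$ nor $\varepsilon$ is total, and both lie strictly below all other members of the collections. By Lemma 1(3,4), each semantics in $T$ that does not select $\zeta$ in $N$ has the same labellings in $N'$. Since $\zeta$ is not listed, $N'$ realizes the profile. ∎

Proposition 7 of [7] states eight necessary conditions for a set $L$ to be the set of admissible labellings of a SETAF. Its first condition is that the labellings have a common domain, and its second is the condition of Theorem 8. The fourth and eighth are (A2) and (A1). The others require the following for all $\lambda,\mu\in L$.

- (iii) If $\emptyset\neq X\subseteq O_\lambda$, then $I_\lambda\cup X\not\subseteq I_\mu$.
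- (v) If $O_\lambda\subseteq O_\mu$, and $X\subseteq I_\lambda$ misses the out-set of every member of $L$ with in-set $I_\mu$, then $(I_\mu\cup X,O_\mu)\in L$.
- (vi) If $I_\lambda\subseteq I_\mu$ and $X\subseteq O_\lambda$, then $(I_\mu,O_\mu\cup X)\in L$.
- (vii) If $I_\lambda\subseteq I_\mu$ and $O_\mu\subseteq O_\lambda$, then $(I_\lambda,O_\mu)\in L$.

**Corollary 9.** *These eight conditions characterise the sets of admissible labellings of SETAFs.*

*Proof.* By Proposition 3 and Theorem 8, it suffices to derive (A3). Let $\lambda,\mu,I,O$ be as in (A3). Condition (vii) gives $(I_\lambda,O_\mu)\in L$, and then (vi) gives $(I_\lambda,O)\in L$. By (iii), $I_\mu$ misses the out-set of every member with in-set $I_\lambda$. Applying (v) to $\mu$ and $(I_\lambda,O)$ with $X=I$ yields $(I,O)\in L$. ∎

## 6 On the Complexity of Joint Realizability

For fixed $T$, the input consists of $A$ and an explicit list of the members of each $L_\sigma$.

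**Theorem 10.** *Let $\emptyset\ne T\subseteq\mathcal S$. Membership in $\Sigma^T_{\mathrm{SETAF}}$ and membership in $\Sigma^T_{\mathrm{SFADF}}$ both have the following complexity. Completeness is under polynomial-time many-one reductions.*

| | $T$ branching | $T$ not branching, and meeting $\{\mathit{adm},\mathit{prf},\mathit{sem}\}$ | $T\subseteq\mathcal S_0\cup\{\mathit{stb},\mathit{grd}\}$ |
|---|---|---|---|
| $T\cap\mathcal S_0=\emptyset$ | in $\mathsf P$ | in $\mathsf P$ | in $\mathsf P$ |
| $\mathit{cf}\in T$ | $\mathsf{NP}$-complete | in $\mathsf P$ | in $\mathsf P$ |
| $\mathit{cf}\notin T$, $T\cap\{\mathit{nai},\mathit{stg}\}\neq\emptyset$ | $\Sigma_2^{\mathsf P}$-complete | $\mathsf{coNP}$-complete | in $\mathsf P$ |

*Proof.* The lower bounds are proved in the appendix. By Theorem 8, it suffices to prove the upper bounds for SFADFs.

Given a completion $\tau$, we can test monotonicity, evaluate $\ell_\tau,u_\tau,G$ and test membership in $\mathcal C$ in polynomial time. So all conditions of Theorem 5 are polynomial, except possibly (J1) for $\sigma\in\mathcal S_0$ and the second sentence of (J2).

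These remaining conditions are universal statements about a pair $(I,O)$, each with a polynomial-time test. For naive and stage semantics, (J1) takes the following form: a member of $\mathcal C$ belongs to $L_\sigma$ iff no member of $L_\sigma$ has a strictly larger in-set, respectively range. Hence the problem is in $\mathsf{coNP}$ for non-branching $T$. For branching $T$ we guess the completion and obtain membership in $\Sigma_2^{\mathsf P}$. It remains to improve these bounds where the table claims more.

*Second row.* We have $L_{\mathit{cf}}\subseteq\mathcal C$. Each member of $\mathcal C$ can be reached from $\varepsilon$ within $\mathcal C$ by adding one argument at a time, first to the in-set and then to the out-set. So $L_{\mathit{cf}}=\mathcal C$ iff $L_{\mathit{cf}}$ contains $\varepsilon$ and is closed under such steps. This is a polynomial test. If it succeeds, all remaining universal statements need only be checked on the explicit list $L_{\mathit{cf}}$. This includes (J2), whose pairs belong to $\mathcal C$. We obtain membership in $\mathsf P$ for non-branching $T$ and in $\mathsf{NP}$ for branching $T$.

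*First row.* If $\mathit{adm},\mathit{com}\notin T$, none of the universal statements is present. Otherwise use Proposition 3 if $\mathit{adm}\in T$, and Proposition 4 if not.

Condition (A3) is tested by counting, for each pair $\lambda,\mu$, the members of $L$ in the specified product of intervals. By induction, (C2) is equivalent to the following polynomial test: $L$ has a least member, and each compatible pair has a least upper bound that is compatible with every member compatible with both. The other conditions are clearly polynomial.

The remaining components of the profile are then determined, and can be computed and compared with the input. Indeed, by Lemma 1(1), an admissible labelling is complete iff no strictly larger admissible labelling shares its in-set or its out-set. The complete labellings give the grounded, preferred, semi-stable and stable ones.

*Third row, last column.* First check the polynomial conditions of Theorem 5. Then each member of $\mathcal P$ is total or is the single member $g$ of $L_{\mathit{grd}}$. The first component of the out-entry of a total labelling is a listed in-set.

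Let $S$ be contained in no listed in-set. Then at most the out-entry of $g$ contributes to $u_\tau(S)$. So $u_\tau(S)\supseteq\overline{I_g}$, or $u_\tau(S)=A$ if $\mathit{grd}\notin T$. In either case $S$ is not safe. The maximal safe sets are therefore the maximal listed in-sets. By Lemma 1(4), condition (J1) can now be checked directly for stage semantics and by counting for naive semantics. ∎

## 7 Discussion

We have characterised the joint 3-valued signatures of finite SETAFs and SFADFs for all combinations of nine semantics. In every combination, the two formalisms differ only in profiles containing a labelling that rejects some argument and accepts none.

The complexity classification shows how the semantics interact. Conflict-free and complete labellings are each recognisable in polynomial time, but deciding whether they come from one framework is $\mathsf{NP}$-complete. Supplying the admissible labellings as well makes the problem polynomial again, because they reveal the missing choices.

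Our algorithms decide realizability, and we claim no polynomial bound on the number of attacks in the realizing framework. Joint signatures involving ideal or eager semantics, and those of SETAFs with attacks of bounded size, are not covered here.

## Appendix: Proofs of the Lower Bounds

In each reduction, positive instances yield a profile realized by a SETAF, and negative instances yield a profile realized by no SFADF. So the reductions apply to both formalisms.

### A.1 A common construction

We use six *auxiliary* arguments $a,b,a',b',d,e$ and a further argument $z$. A *scheme* consists of the following data.

- A non-empty family of labellings $\kappa_i=(I_i,O_i)$, called *keys*. The sets $I_i,O_i$ are non-empty and contain no auxiliary argument, and $I_i\cap O_j\neq\emptyset$ whenever $i\neq j$.
- A designation of some keys as *switches*. Each switch has non-auxiliary arguments $p_i,q_i$ such that $p_i,q_i,z$ are distinct and outside its range.
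- A family $\mathcal K_0$ of subsets of $A\setminus\{d\}$ that is closed under subsets and has no member containing any $I_i$.

Write $\kappa_i[V;V']=(I_i\cup V,\ O_i\cup V')$, omitting set braces. For a switch put
$$\alpha_i=\kappa_i[a;a'],\qquad \beta_i=\kappa_i[b;b'],$$
$$\nu_i=\kappa_i[a,b,p_i,q_i;\ a',b',z],\qquad \eta_i=\kappa_i[a,b,e;\ a',b'].$$
For any other key put $\nu_i=\kappa_i$. Let $\mathcal M$ consist of $\varepsilon$ and all $\alpha_i,\beta_i,\nu_i$. Let $\mathcal K$ consist of $\mathcal K_0$ and all subsets of the in-sets of the $\nu_i$ and $\eta_i$.

A *choice* $\theta$ selects $\theta_i\in\{p_i,q_i\}$ for each switch. Define two maps.

- $\mathrm{att}(S)$ is the union of all $O_\lambda$ with $I_\lambda\subseteq S$. Here $\lambda$ ranges over $\mathcal M$ and the labellings $\kappa_i[a,b,r;\ a',b',z]$, for switches $i$ and $r\in\{p_i,q_i\}$.
- $\mathrm{def}_\theta(S)$ is the union of all $I_\lambda$ with $O_\lambda\cap S=\emptyset$. Here $\lambda$ ranges over $\mathcal M$ and the labellings $\kappa_i[a,b,\theta_i;\ a',b']$, for switches $i$.

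Call $S$ *$\theta$-protected* if $S\subseteq\mathrm{def}_\theta(S)$. Subsets of protected sets are protected. Finally, put
$$\mathcal H=\{(I,O):I\in\mathcal K,\ O\subseteq\mathrm{att}(I)\}.$$
For $I\in\mathcal K_0$ we have $\mathrm{att}(I)=\emptyset$. If $I$ is contained in the in-set of $\nu_i$ or $\eta_i$, then $I$ misses $O_{\nu_i}$. So it contains no $I_j$ with $j\neq i$, and $\mathrm{att}(I)\subseteq O_{\nu_i}$. Hence $\mathcal H$ consists of labellings. Note also that $\mathrm{att}(I_{\eta_i})=O_{\eta_i}$.

**Lemma 11.** *The following hold for every scheme.*

1. *Suppose that, for some $\theta$, all $\theta$-protected sets belong to $\mathcal K$. Then some SETAF $N$ has $\mathit{cf}(N)=\mathcal H$ and $\mathit{com}(N)=\mathcal M$. If there are no switches, it also has $\mathit{adm}(N)=\mathcal M$.*
2. *Let $N$ be a framework in which all $\nu_i$ are admissible. If there are switches, suppose also that $\mathit{com}(N)=\mathcal M$ and that $N(I_{\eta_i})=O_{\eta_i}$ for every switch. Then, for some $\theta$, all $\theta$-protected sets are conflict-free in $N$.*

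*Proof.* (1) Put $N(S)=\mathrm{att}(S)$ for $S\in\mathcal K$, and $N(S)=A\setminus\mathrm{def}_\theta(S)$ otherwise.

Apart from $\varepsilon$, each labelling used in the two maps lies between $\kappa_i$ and $\nu_i$ for some $i$. If two of them satisfy $I_\lambda\subseteq S$ and $O_\mu\cap S=\emptyset$, they have the same index, so $O_\lambda\cap I_\mu=\emptyset$. Thus $\mathrm{att}(S)$ misses $\mathrm{def}_\theta(S)$, and $N$ is monotone. Clearly $N(\emptyset)=\emptyset$. A set $S\notin\mathcal K$ is not protected and so meets $N(S)$. Therefore $\mathit{cf}(N)=\mathcal H$.

The argument $d$ belongs to no member of $\mathcal K$ and to no out-set in $\mathcal H$. So $D(O)=\mathrm{def}_\theta(\overline O)$ for every such out-set $O$. The possible values $O=N(I)$ with $I\in\mathcal K$ behave as follows.

| $O$ | $\emptyset$ | $O_{\alpha_i}$ | $O_{\beta_i}$ | $O_{\nu_i}$ | $O_{\eta_i}$ |
|---|---|---|---|---|---|
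| $D(O)$ | $\emptyset$ | $I_{\alpha_i}$ | $I_{\beta_i}$ | $I_{\nu_i}$ | $I_i\cup\{a,b,\theta_i\}$ |
| $N(D(O))$ | $\emptyset$ | $O_{\alpha_i}$ | $O_{\beta_i}$ | $O_{\nu_i}$ | $O_{\nu_i}$ |

Exactly the first four columns give complete labellings, so $\mathit{com}(N)=\mathcal M$.

Suppose there are no switches, and let $(I,O)$ be admissible. If $\mathrm{att}(I)=\emptyset$, then $O=\emptyset$ and $I\subseteq D(\emptyset)=\emptyset$. Otherwise $I=I_i$ and $O\subseteq O_i$ for some $i$, and $D(O)\neq\emptyset$ forces $O=O_i$. So $\mathit{adm}(N)=\mathcal M$.

(2) For a switch $i$, the labelling $\alpha_i\sqcup\beta_i$ is admissible but not complete. Its out-set is $O_{\eta_i}$ and its in-set is contained in $I_{\eta_i}$. So $N$ maps its in-set to exactly $O_{\eta_i}$. It follows that
$$I_i\cup\{a,b\}\subsetneq D(O_{\eta_i})\subseteq D(O_{\nu_i})=I_{\nu_i}.$$
Choose $\theta_i\in\{p_i,q_i\}\cap D(O_{\eta_i})$. Now every $\lambda$ used in $\mathrm{def}_\theta$ satisfies $I_\lambda\subseteq D(O_\lambda)$. Hence $\mathrm{def}_\theta(S)$ misses $N(S)$ for every $S$, which proves the claim. ∎

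The *$T$-profile of a scheme* is obtained by restricting the following family to $T$.

- $L_{\mathit{cf}}=\mathcal H$. The set $L_{\mathit{nai}}$ consists of the members of $\mathcal H$ with maximal in-set, and $L_{\mathit{stg}}$ of the range-maximal members of $L_{\mathit{nai}}$.
- $L_{\mathit{adm}}=L_{\mathit{com}}=\mathcal M$ and $L_{\mathit{grd}}=\{\varepsilon\}$.
- $L_{\mathit{prf}}$, $L_{\mathit{sem}}$ and $L_{\mathit{stb}}$ consist of the $\le$-maximal, range-maximal and total members of $\mathcal M$.

When $\mathit{adm}\in T$, we use only schemes without switches. So under the hypothesis of Lemma 11(1), a SETAF realizes the profile.

### A.2 NP-hardness

Let $T$ be branching with $\mathit{cf}\in T$. Start with a CNF whose clauses have one to three literals. Replace each variable by three copies, of colours $1,2,3$, and use the copy of colour $k$ in the $k$-th position of each clause. Make the copies equivalent by a cycle of three implications. The resulting CNF $\varphi$ is equisatisfiable with the original, and each clause has at most one literal of each colour.

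Let $n$ be the number of variables of $\varphi$. Choose $h=O(\log n)$ with $h\geq 1$ and $\binom{2h}{h}\ge n$. The arguments are the auxiliary ones, $z$, $t_0,\dots,t_3$, and, for each colour $k$, two arguments $p^k,q^k$ and a set $U_k$ of $2h$ further arguments. Assign distinct $h$-element sets $B_x\subseteq U_k$ to the variables $x$ of colour $k$.

For each variable $x$ of colour $k$, take the switch
$$\kappa_x=\bigl(B_x\cup\{t_k\},\ (U_k\setminus B_x)\cup\{t_j:0\le j\le 3,\ j\neq k\}\bigr),\qquad p_x=p^k,\quad q_x=q^k.$$
Add the key $(\{t_0,z\},\{t_1,t_2,t_3\})$, which is not a switch. The in-set of each key meets the out-set of every other key. We read $\theta_x=p^k$ as "$x$ is true" and $\theta_x=q^k$ as "$x$ is false".

For a clause $c$, let $S_c$ be the union of $\{z\}$, the sets $B_x\cup\{q^k\}$ for its positive literals $x$, and the sets $B_x\cup\{p^k\}$ for its negative literals $\neg x$. In each case $k$ is the colour of $x$. Let $\mathcal K_0$ consist of the subsets of $A\setminus\{d\}$ that contain neither a set $S_c$ nor the in-set of a key. Since $|A|=O(\log n)$, the profile can be computed in polynomial time by inspecting all $3^{|A|}$ labellings.

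We claim that $S_c$ is $\theta$-protected iff $\theta$ falsifies $c$. The extra key puts $z$ into $\mathrm{def}_\theta(S_c)$, and $\alpha_x$ puts $B_x$ there for each variable $x$ of $c$. Consider the argument $r\in\{p^k,q^k\}$ contributed by a literal on $x$. No $\nu_y$ can supply $r$, since $z\in S_c$. For $y$ of colour $k$, the out-set of $\kappa_y[a,b,\theta_y;\ a',b']$ misses $S_c$ iff $B_x\subseteq B_y$, that is, iff $y=x$. So $r\in\mathrm{def}_\theta(S_c)$ iff $\theta_x=r$, which means that the literal is false. This proves the claim.

Suppose $\theta$ satisfies $\varphi$, and let $S$ be $\theta$-protected. Then $d\notin S$, and $S$ contains no $S_c$. If $S$ contains the in-set of a key $\kappa_i$, it meets the out-sets of all other keys, so $S\subseteq I_{\nu_i}$. Otherwise $S\in\mathcal K_0$. By Lemma 11(1), a SETAF realizes the profile.

Conversely, suppose $N$ realizes the profile. From $\mathit{cf}(N)=\mathcal H$ we get $N(I_{\eta_i})=O_{\eta_i}$. By Lemma 11(2), for some $\theta$ all $\theta$-protected sets are conflict-free, and hence belong to $\mathcal K$. No $S_c$ belongs to $\mathcal K$: it is not in $\mathcal K_0$, and the only in-set of a $\nu_i$ or $\eta_i$ containing $z$ is $\{t_0,z\}$. By the claim, $\theta$ satisfies $\varphi$. ∎

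### A.3 Hardness for $\Sigma_2^{\mathsf P}$ and coNP

Let $\mathit{cf}\notin T$ and $T\cap\{\mathit{nai},\mathit{stg}\}\neq\emptyset$. Given a CNF $\varphi$ over disjoint variable sets $X,Y$, it is $\Sigma_2^{\mathsf P}$-complete to decide whether some assignment to $X$ has no extension satisfying $\varphi$ [12]. For $X=\emptyset$ the problem is $\mathsf{coNP}$-complete. We use the general problem for branching $T$, and the case $X=\emptyset$ for non-branching $T$ meeting $\{\mathit{adm},\mathit{prf},\mathit{sem}\}$.

By adding fresh variables, we may assume that $|Y|\ge3$, that $z\in Y$, and that $\{z\}$ is a clause. Clauses are regarded as sets of literals.

Let $W$ consist of $a$, $b$ and all literals over $X\cup Y$. Take a set $U$ of $2h$ new arguments, where $h\geq 1$ is logarithmic in the input size and $\binom{2h}{h}\ge|X|+2|Y|$. Put $A=W\cup U\cup\{a',b',d,e\}$. Assign distinct $h$-element sets $B_i\subseteq U$ to the variables in $X$ and the literals over $Y$. The scheme has

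- for each $x\in X$, the switch $(B_x,\ U\setminus B_x)$ with $p_x=x$ and $q_x=\neg x$;
- for each literal $w$ over $Y$, the key $(B_w\cup\{w\},\ (U\setminus B_w)\cup\{\neg w\})$, where $\neg w$ is the complementary literal;
- the family $\mathcal K_0$ of all $S\subseteq W\cup U$ such that $|S\cap U|<h$ and $S$ is disjoint from some clause.

Each maximal member of $\mathcal K$ is the in-set of some $\nu_i$ or $\eta_i$, or has the form $(W\setminus c)\cup B$ with $c$ a clause, $B\subseteq U$ and $|B|=h-1$. Also $|\mathrm{att}(I)|\le h+3$ for $I\in\mathcal K$. So $L_{\mathit{nai}}$ and $L_{\mathit{stg}}$ can be listed in polynomial time. Since $\mathit{cf}\notin T$, so can the whole profile. We identify a choice $\theta$ with the assignment to $X$ that makes each literal $\theta_x$ true.

*Suppose that $\theta$ has no satisfying extension.* Let $S\neq\emptyset$ be $\theta$-protected. Then $S\subseteq W\cup U$, and $S$ misses the out-set of some key $\kappa_i$. So $S\cap U\subseteq B_i$. If equality holds, $S$ meets the out-sets of all other keys, and $S\subseteq I_{\nu_i}$.

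Assume therefore that $|S\cap U|<h$. If $z\notin S$, then $S$ misses the clause $\{z\}$ and belongs to $\mathcal K_0$. If $z\in S$, then $S$ meets $O_{\nu_x}$ for all $x\in X$, so each literal over $X$ in $S$ is some $\theta_x$. A literal $w\in S$ over $Y$ can be supplied only by its own key, so $\neg w\notin S$. Hence some extension of $\theta$ makes all literals in $S$ true. This extension falsifies a clause, which is then disjoint from $S$. Again $S\in\mathcal K_0$. By Lemma 11(1), a SETAF realizes the profile.

*Suppose that $N$ realizes the profile.* We first verify the hypotheses of Lemma 11(2).

In the non-branching case there are no switches, and all $\nu_i$ have ranges of size $2h+2$. They therefore belong to each of $L_{\mathit{adm}}$, $L_{\mathit{prf}}$ and $L_{\mathit{sem}}$, and are admissible in $N$.

In the branching case $\mathit{com}(N)=\mathcal M$. Every member of $\mathcal H$ whose range contains $e$ lies below some $\eta_j$. All $\eta_j$ have the same range, and their in-sets have the same size. So each $\eta_i$ belongs to both $L_{\mathit{nai}}$ and $L_{\mathit{stg}}$. It also has the largest out-set among the members of $\mathcal H$ with its in-set. Lemma 1(4) now gives $N(I_{\eta_i})=O_{\eta_i}$.

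Let $\theta$ be the choice provided by Lemma 11(2). Assume that an extension of $\theta$ satisfies $\varphi$, and let $S$ be its set of true literals. Each literal of $S$ over $Y$ is put into $\mathrm{def}_\theta(S)$ by its key, and each $\theta_x$ by $\kappa_x[a,b,\theta_x;\ a',b']$. So $S$ is protected, and hence conflict-free in $N$.

Consequently $S$ is contained in the range of a naive labelling of $N$, and in the range of a stage labelling. As $T$ contains one of these semantics, $S$ is contained in the range of some $(I,O)\in\mathcal H$. If $I\in\mathcal K_0$, this range is $I$ and misses a clause, whereas $S$ meets every clause. Otherwise the range contains literals of at most two variables, whereas $S$ contains literals of at least three. Both cases are impossible, so $\theta$ has no satisfying extension.

This completes the proof of Theorem 10. ∎
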